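# When Do DAGs Vote in Cycles? Dimension-Free Acyclicity Thresholds for DAG Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of directed acyclic graphs (DAGs) is often summarized by the edges whose weighted frequency exceeds a threshold $c$. Wu, Wang, Li and Ye (2026) show that this summary is acyclic when $c\ge 1-1/p$, where $p$ is the number of variables. We ask how inaccurate the candidates can be before the threshold has to depend on $p$. The answer is a transition at one third. Suppose that, on each set of three variables, candidates of total weight at most $\eta$ get the adjacencies or the v-structure wrong. If $\eta<1/3$, then $c\ge\max\{(1+3\eta)/2,\,1-1/\omega\}$ suffices, where $\omega$ is the clique number of the true graph. No candidate has to be correct. At $\eta=1/3$, the threshold $1-1/p$ is optimal even for in-degree two. We also treat candidates that fit the truth but have up to $r$ redundant edges. For true in-degree $d$, the optimal value of $1/(1-c)$ is then of order $r(r+d)$, and we find its leading constant in two regimes.

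## 1 Introduction

Structure learners are unstable, so their outputs are commonly pooled by a vote on each directed edge. A vote among acyclic graphs can produce a cycle, and a cyclic output cannot be read as a causal DAG. The DAGgr procedure of Wu et al. (2026) weights candidates by held-out likelihood and keeps the edges whose importance score exceeds $c$. Its acyclicity guarantee needs $c\ge1-1/p$, which is $0.99$ for a hundred variables. In the weak-signal experiments of that paper, this threshold discards most true edges. The guarantee, however, treats the candidates as arbitrary DAGs, although they all estimate the same graph.

Three lines of earlier work are relevant. The first is **aggregation of learned graphs**. It includes bootstrap edge frequencies (Friedman et al., 1999), median graphs (Wang and Peng, 2014), consensus independence maps (Peña, 2011) and frequentist model averaging (Liu et al., 2026). In voting methods, acyclicity is typically imposed by a constrained search or restored by a repair step (Peng et al., 2026).

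The second is **supermajority voting**. The counting argument behind $1-1/p$ is classical there (Ferejohn and Grether, 1974; Nakamura, 1979). So is the idea of lowering the quota by restricting preferences, either on triples of alternatives (Sen, 1966) or geometrically (Greenberg, 1979).

The third is **completion of partial orientations** (Dor and Tarsi, 1992; Meek, 1995; Fang et al., 2022; Safaeian et al., 2022). The result closest to our main lemma is due to Hsu and Huang (2020). For acyclic local-tournament orientations of proper interval graphs, they show that a minimal obstruction either has two arcs or is a directed cycle spanning a clique.

The completion results take the entire underlying graph as given. A learned graph in high dimension is almost always wrong somewhere, and a long chain of orientation rules may pass through an error. We need a contradiction that uses a bounded number of local facts, however long the cycle is. To our knowledge, no earlier acyclicity threshold allows errors in every candidate while being free of both the dimension and the ensemble size.

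**Contributions.**

1. *A threshold for locally accurate candidates.* If every triple is misjudged with weight below one third, a dimension-free threshold guarantees acyclicity (Theorem 1). The proof refutes any cycle that does not span a clique using two of its arrows and three triples (Lemma 1).
2. *Sharpness of one third.* At local error one third, the threshold $1-1/p$ cannot be improved, even when every candidate has the true skeleton (Theorem 2).
3. *A threshold for overfitted candidates.* When candidates only overfit, they may share their errors. The optimal threshold is again dimension-free, with a quadratic dependence on the number of redundant edges (Theorem 3).

Section 2 fixes notation. Sections 3 and 4 treat locally accurate and overfitted candidates. Section 5 lists what remains open, and the appendix proves the theorems.

## 2 Model Setup

Let $H_1,\dots,H_K$ be DAGs on $[p]=\{1,\dots,p\}$, with nonnegative weights $w_k$ that sum to one. Following Wu et al. (2026), define the importance scores and the thresholded graph by
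$$
s_{ij}=\sum_{k=1}^K w_k\,\mathbb I(i\to j\in H_k),\qquad \mathcal E_c=\{(i,j):s_{ij}>c\}.
$$
Let $G$ be a reference DAG, usually the truth. Write $\omega$ for the size of the largest clique in its skeleton and $d$ for its largest in-degree, so that $\omega\le d+1$. Our theorems are deterministic. The candidates and weights may therefore depend on the data in any way.

**Notation.** The subgraph of $H$ induced on $S$ is $H[S]$. The symbol $x\sim y$ always means adjacency in $G$. An *unshielded triple* $x-z-y$ consists of distinct vertices with $x\sim z\sim y$ and $x\not\sim y$, and $z$ is its *center*. It is a *v-structure* if $x\to z\leftarrow y$ in $G$, and a *non-collider* otherwise. The *arrows* of a sequence $(v_1,\dots,v_m)$ of distinct vertices are the pairs $v_i\to v_{i+1}$. A cycle has the further arrow $v_m\to v_1$. Arrows need not be edges of $G$.

Section 4 and its proofs use three standard facts.

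- **(F1)** Two DAGs have the same d-separations, and are called equivalent, if and only if they have the same skeleton and v-structures (Verma and Pearl, 1990).
- **(F2)** Equivalent DAGs are linked by reversals of edges $x\to y$ with $\mathrm{pa}(y)=\mathrm{pa}(x)\cup\{x\}$ (Chickering, 1995). Such a reversal swaps two in-degrees, so equivalent DAGs have the same largest in-degree.
- **(F3)** Suppose that, in a topological order of $H$, each vertex is d-separated in $G$ from its other predecessors by its parents in $H$. Then every d-separation of $H$ holds in $G$ (Pearl, 1988, Chapter 3).

## 3 Aggregating Locally Accurate Candidates

We measure accuracy on three variables at a time, using only the features that determine Markov equivalence.

**Definition 1 (Local error).** A DAG $H$ is *right on* $S$ if $H[S]$ and $G[S]$ have the same skeleton and the same v-structures. The *local error* of the ensemble is
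$$
\max_{|S|\le3}\ \sum_{k=1}^K w_k\,\mathbb I(H_k\text{ is not right on }S).
$$

**Theorem 1.** *Suppose that the local error is at most $\eta<1/3$. If $c\ge(1+3\eta)/2$, then the vertices of every directed cycle of $\mathcal E_c$ form a clique of $G$. Moreover, $\mathcal E_c$ is acyclic whenever*
$$
c\ \ge\ \max\Big\{\frac{1+3\eta}{2},\ 1-\frac1\omega\Big\}.
$$

For example, Wu et al. (2026) use $c=0.8$, followed by pruning. By Theorem 1 no pruning is needed, in any dimension, if $\omega\le5$ and $\eta\le0.2$.

**Remark 1 (What the hypothesis allows).** Every candidate may have many missing, false and reversed edges, provided that the errors do not concentrate on one triple. Suppose, for instance, that equally weighted candidates are drawn independently, and that each errs on any fixed triple with probability at most $\eta_0$. By Hoeffding's inequality and a union bound, the local error is at most $\eta_0+\sqrt{\log(p^3/\delta)/(2K)}$ with probability at least $1-\delta$.

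The next result shows that one third is the exact breakdown point. Part (a) is Condorcet's classical example.

**Theorem 2.**

*(a) For each $\omega\ge2$, there are a DAG with clique number $\omega$ and an ensemble with local error zero in which every arrow of some cycle has importance $1-1/\omega$.*

*(b) Let $0\le\eta\le1/3$, and let $p\ge6$ be a multiple of three. There are a DAG with $\omega=3$ and $d=2$ and an ensemble with local error at most $\eta$ in which every arrow of some cycle has importance at least*
$$
\frac13+2\eta-\frac{3\eta}{p}.
$$
*Every candidate has the skeleton of $G$. At $\eta=1/3$ the bound equals $1-1/p$.*

**Remark 2 (The optimal threshold).** Let $c^*$ be the smallest threshold that guarantees acyclicity in all dimensions, given clique number at most $\omega$ and local error at most $\eta$. For $\omega\ge3$ and $\eta\le1/3$, the two theorems give
$$
\min\Big\{\frac1\omega,\ \frac{1-3\eta}{2}\Big\}\ \le\ 1-c^*\ \le\ \min\Big\{\frac1\omega,\ \frac{2(1-3\eta)}{3}\Big\}.
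$$
Thus $c^*<1$ if and only if $\eta<1/3$. The bounds agree for $\eta\le(\omega-2)/(3\omega)$, so errors up to that level do not raise the threshold at all. They never differ by more than a factor $4/3$.

**Remark 3 (Why triples).** Accuracy on pairs is insufficient, since all skeletons in Theorem 2(b) are exact. A small Hamming error is also insufficient. Let $G$ be the chain $1\to\cdots\to p$. Give equal weight to the $p$ paths obtained by deleting one arrow from the cycle $1\to\cdots\to p\to1$. Each differs from $G$ in at most two edges, so as $p\to\infty$ the weights are weakly consistent in the sense of Wu et al. (2026). Yet every arrow of the cycle has importance $1-1/p$.

### 3.1 Refuting a Long Cycle Locally

**Definition 2.** In a sequence of distinct vertices, an unshielded triple is *regular* if it is a v-structure exactly when its center comes last among its three vertices. The sequence is *straight* if consecutive vertices are adjacent in $G$ and all its unshielded triples are regular.

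For a straight sequence, orienting the induced skeleton from left to right gives a DAG equivalent to the induced subgraph of $G$. Any failure of straightness has a small certificate.

**Lemma 1.** *Suppose that $(v_1,\dots,v_m)$ is not straight. There are a set $W$ of at most two of its arrows, and a family $T$ of at most three sets, each consisting of at most three of its vertices, such that no DAG contains $W$ and is right on every set in $T$.*

*Proof.* Pass to a shortest interval of the sequence that is not straight. If $m=2$, then $v_1\not\sim v_2$, and we take the single arrow and the set $\{v_1,v_2\}$. Otherwise consecutive vertices are adjacent, an irregular triple exists, and every irregular triple contains both $v_1$ and $v_m$.

Let $H$ be a DAG with topological order $\prec$. To *use* an arrow means to put it in $W$ and assume that $H$ contains it. To *use* a triple means to put it in $T$ and assume that $H$ is right on it. Using a v-structure $x\to z\leftarrow y$ gives $x,y\prec z$. Using a non-collider $x-z-y$ gives $z\prec x$ or $z\prec y$. We derive a contradiction through choices that depend only on $G$ and the sequence. The three cases share one step.

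> $(\star)$ Let $z=v_i\sim v_j$, where $i<j$ and $(i,j)\ne(1,m)$. Suppose that $v_j\prec z$ has been derived from at most two triples. Put $u=v_{j-1}$ and use the arrow $u\to v_j$, so that $u\prec z$. If $u=z$, this is a contradiction. If $u\ne z$ and $u\not\sim z$, then $z-v_j-u$ is regular and hence a v-structure. Using it gives the contradiction $z\prec v_j$. We may therefore assume that $u\sim z$ and $u\prec z$, with one triple still available.

*Case 1: some v-structure has a parent later in the sequence than its center.*

Choose such a v-structure $x\to z\leftarrow y$, with $z=v_i$, $x=v_l$ and $l-i>0$ as small as possible. Then $y$ does not lie between $z$ and $x$. Hence $(i,l)\neq(1,m)$, and all unshielded triples within $v_i,\dots,v_l$ are regular. Use the v-structure to get $x,y\prec z$.

Let $j>i$ be the least index such that $v_j=x$ or $v_j$ is adjacent to both $x$ and $y$. We claim that $v_j\prec z$ and $v_j\sim z$. This is clear if $j=l$. If $j<l$, then $x-v_j-y$ is a non-collider by minimality of $l-i$, and using it gives $v_j\prec z$. If $v_j\not\sim z$, the regular triple $z-x-v_j$ would give $z\to x$ in $G$, which is false. This proves the claim.

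Apply $(\star)$. By the choice of $j$, the vertex $u$ is distinct from $x$ and $y$, and is nonadjacent to one of them, say $y'$. The triple $u-z-y'$ is a non-collider by minimality of $l-i$. Using it contradicts $u,y'\prec z$.

In the remaining cases every v-structure has its center last. Write $t=v_m$. The irregular triples are then non-colliders of the form $v_1-t-v_b$. Choose one with $b$ as large as possible.

*Case 2: $b<m-1$.*

Suppose first that $v_{m-1}$ is adjacent to both $v_1$ and $v_b$. Use the v-structure $v_1\to v_{m-1}\leftarrow v_b$ and the arrow $v_{m-1}\to t$. Then $v_1,v_b\prec t$, and using $v_1-t-v_b$ gives a contradiction.

Otherwise, let $j$ be the least index with $b<j<m$ such that $v_j\sim t$ and $v_j$ is not adjacent to both $v_1$ and $v_b$. It exists because $m-1$ qualifies. Write $\{v_1,v_b\}=\{y,z\}$ with $y\not\sim v_j$. The triple $y-t-v_j$ is a v-structure, by regularity if $y=v_b$ and by maximality of $b$ if $y=v_1$. If $z\not\sim v_j$, the same reasoning would give $z\to t$ in $G$, making $y-t-z$ a v-structure. Hence $z\sim v_j$. Using $y\to t\leftarrow v_j$ and $y-t-z$ gives $v_j\prec t\prec z$.

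Apply $(\star)$. Since $u\sim z$ and $u\sim v_j$, we have $u\notin\{y,z\}$, and so $j-1>b$. If $u\not\sim t$, then $u-z-t$ is a non-collider, and using it contradicts $u,t\prec z$. If $u\sim t$, then $u$ is adjacent to both $y$ and $z$ by the choice of $j$. Using the v-structure $y\to u\leftarrow z$ then contradicts $u\prec z$.

*Case 3: $b=m-1$.*

Put $a=v_{m-1}$ and $z=v_1$. Using the arrow $a\to t$ and the non-collider $a-t-z$ gives $a\prec t\prec z$.

In the skeleton, take a shortest path from $z$ to $t$ that has increasing indices and is not the single edge $zt$. Together with that edge it forms a chordless cycle. If this cycle has at least four vertices, it contains a v-structure, because $G$ is acyclic. The center must be $t$, the only vertex later than both of its neighbors on the cycle. Using this v-structure gives the contradiction $z\prec t$.

Otherwise $z$ and $t$ have a common neighbor in the sequence. Let $v_j$ be the first one. Then $1<j<m-1$, because $a\not\sim z$. If $v_j\sim a$, use the non-collider $z-v_j-a$. If $v_j\not\sim a$, use the v-structure $v_j\to t\leftarrow a$. Either way $v_j\prec z$.

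Apply $(\star)$. By the choice of $j$ we have $u\not\sim t$. Using the non-collider $u-z-t$ contradicts $u,t\prec z$.

Each case used at most three triples and two arrows. ∎

## 4 Aggregating Overfitted Candidates

Theorem 1 says nothing when most candidates share a false edge. Held-out likelihood is poor at removing such edges, since cross-validation with a fixed splitting ratio tends to retain overfitted models (Shao, 1993). We therefore consider candidates whose only fault is to overfit.

**Definition 3.** A DAG $H$ is *correct* if every d-separation of $H$ holds in $G$. An edge of $H$ is *redundant* if its endpoints are nonadjacent in $G$.

If the data distribution is Markov and faithful to $G$, the correct DAGs are exactly those according to which it factorizes. A correct DAG can reverse many edges of $G$, including compelled ones. Define
$$
N(d,r)=\max_{t\in\{1,\dots,r+1\}}t\,(r+d+6-t),\qquad
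M(d,r)=\max\Big\{r(d+1),\ \Big\lfloor\frac{(r+2)^2}{4}\Big\rfloor\Big\}.
$$

**Theorem 3.**

*(a) Suppose that correct candidates with at most $r$ redundant edges have total weight at least $\alpha>0$. The other candidates may be arbitrary. Then $\mathcal E_c$ is acyclic for every $c\ge1-\alpha/N(d,r)$.*

*(b) Let $d\ge1$ and $r\ge2$. There are a DAG with in-degree at most $d$ and an ensemble of correct candidates, each with at most $r$ redundant edges, in which every arrow of some cycle has importance $1-1/M(d,r)$.*

**Remark 4 (Order and constants).** For $d\ge1$ and $r\ge2$, both $N$ and $M$ are of order $r(r+d)$. Moreover, $N\le(r+d+6)^2/4$, and $N=(r+1)(d+5)$ when $d\ge r$. Hence, for $\alpha=1$ and $r\to\infty$, the optimal dimension-free threshold $c^*$ satisfies
$$
1-c^*=\frac{4+o(1)}{r^2}\quad\text{if }d=o(r),\qquad\quad 1-c^*=\frac{1+o(1)}{rd}\quad\text{if }d\ge r.
$$

**Remark 5 (Where the square comes from).** A candidate can spend redundant edges in two ways. It can join separate pieces of $G$, and it can start its ordering deep inside one piece. With $r/2$ edges spent on each, the ensemble can spread its disagreement over $r/2$ positions in each of $r/2$ pieces.

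## 5 Conclusion and Discussion

The threshold $1-1/p$ is needed only for ensembles with substantial shared error. For graphs of bounded clique number, a constant threshold suffices when the local error is bounded away from one third from below. It also suffices, for bounded in-degree, when a fixed share of the weight lies on correct candidates with boundedly many redundant edges.

Three questions remain. We have not closed the factor $4/3$ in Remark 2. Theorem 3 gives the order, but not the constant, when $d$ is a fixed fraction of $r$ below one. Finally, we have not bounded the local error of any particular learner. A single weak edge can make it large, although the proof of Theorem 1 uses only triples on the cycle in question. Per-triple error bounds for standard learners would turn that theorem into explicit sample-size requirements.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

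Let $Z$ be a directed cycle of $\mathcal E_c$ with $m$ vertices. Listing its vertices from each possible starting point gives $m$ sequences. Suppose that one of them is not straight, and take $W$ and $T$ from Lemma 1. The set $W$ is nonempty, because $G$ is right on every set. Each candidate omits an arrow of $W$ or is not right on some set in $T$. Therefore
$$
1\le\sum_{(i,j)\in W}(1-s_{ij})+3\eta<2(1-c)+3\eta\le1,
$$
a contradiction.

All $m$ sequences are thus straight, and the skeleton induced on $Z$ is connected. It has no unshielded triple, since the center of such a triple would come last in one sequence and first in another. A connected graph with no unshielded triple is complete. This proves the first claim and gives $m\le\omega$.

Every candidate omits an arrow of $Z$, so
$$
1\le\sum_{(i,j)\in Z}(1-s_{ij})<\omega(1-c).
$$
This is impossible when $c\ge1-1/\omega$. ∎

### A.2 Proof of Theorem 2

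For (a), let $G$ be complete on $\omega$ vertices. Give equal weight to the complete DAGs defined by the $\omega$ cyclic shifts of one ordering.

For (b), write $p=3q$ and label the vertices modulo $p$. Call $0$, $q$ and $2q$ *hubs*. The skeleton joins each $i$ to $i+1$, and joins each hub $h$ to $h+1,\dots,h+q$.

For a hub $h$, define an orientation $G_h$ by adding vertices in the following order.

1. Add $h,h+1,\dots,h+q$, and orient the edges among them in that order.
2. Add $h+2q$, with parents $h$ and $h+q$.
3. Add the remaining vertices, moving backward along each of the two remaining arcs. The parents of $v$ are $v+1$ and the last hub before $v$.

Each vertex has at most two parents, and any two parents are adjacent. So $G_h$ is a DAG with no v-structure. Take $G=G_0$, which has $\omega=3$ and $d=2$. All three DAGs $G_h$ are right on every set, and every arrow $i\to i+1$ lies in at least one of them.

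Next, let $R_j$ orient the skeleton by the order $j,j+1,\dots,j-1$. The arrow $i\to i+1$ lies in every $R_j$ except $R_{i+1}$. The DAG $R_j$ can fail to be right only on an unshielded triple $x-z-y$, and only if both $x$ and $y$ precede $z$.

The neighbors of $z$ outside $\{z+1,\dots,z+q\}$ are $z-1$ and the last hub strictly before $z$. These two are equal or adjacent. Hence one end of any unshielded triple centered at $z$ is $z+i$ for some $1\le i\le q$. That vertex precedes $z$ in exactly $i$ of the $p$ orders. So at most a third of the $R_j$ fail on any given set of at most three vertices.

Give weight $3\eta/p$ to each $R_j$ and weight $(1-3\eta)/3$ to each $G_h$. The local error is at most $\eta$, and
$$
s_{i,i+1}\ge\frac{1-3\eta}{3}+3\eta\Big(1-\frac1p\Big)=\frac13+2\eta-\frac{3\eta}{p}.\qquad∎
$$

### A.3 Proof of Theorem 3

The first lemma is a standard consequence of d-separation. It is the directed counterpart of the fill-path lemma of Rose, Tarjan and Lueker (1976).

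**Lemma 2.** *Let $H$ be correct, with topological order $\prec$. Let $D$ be equivalent to $G[S]$, and let $x\prec y$ lie in $S$. Suppose that $D$ has a path between $x$ and $y$ on which each collider precedes $y$ and each other interior vertex follows $y$. Then $x\to y$ is in $H$. Consequently, $H$ is right on every set that contains no redundant edge.*

*Proof.* Let $A=\{v:v\prec y\}\setminus\{x\}$. The path d-connects $x$ and $y$ in $D$ given $A\cap S$. Some path therefore does so in $G[S]$, and that path d-connects them in $G$ given $A$. If $x$ were not a parent of $y$ in $H$, then $A$ would d-separate them in $H$, contrary to correctness.

Applying this to single edges shows that $H$ contains the skeleton of $G$. Now let $x-z-y$ be unshielded in both graphs, with $x\prec y$. By the first part, $z$ follows $y$ if the triple is a v-structure of $G$, and precedes $y$ otherwise. So the triple has the same type in $H$. ∎

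**Lemma 3.** *Let $(v_1,\dots,v_m)$ be straight, and let $H$ be correct with topological order $\prec$. Suppose that $v_1\prec\cdots\prec v_l$ and that some vertex of the sequence precedes $v_1$. Then $H$ has at least $l-1-d$ redundant edges among these $m$ vertices.*

*Proof.* Let $D$ orient the induced skeleton from left to right. By (F1) and (F2), $D$ is equivalent to the induced subgraph of $G$ and has in-degree at most $d$.

Put $u_0=v_l$. As long as possible, let $u_{h+1}$ be the first vertex to the right of $u_h$ with $u_{h+1}\prec u_h$. Every vertex lying between $u_h$ and $u_{h+1}$ in the sequence follows $u_h$ under $\prec$. The final $u_h$ is the $\prec$-minimum of $v_l,\dots,v_m$, so it precedes $v_1$.

Fix $i<l$, and let $g\ge1$ be least with $u_g\prec v_i$. Every interior vertex of the path $v_i\to v_{i+1}\to\cdots\to u_g$ follows $v_i$. By Lemma 2, $v_i$ and $u_g$ are adjacent in $H$.

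Suppose next that $1\le h\le g$ and $v_i\sim u_h$. Then $D$ contains the path
$$
v_i\to u_h\leftarrow\cdots\leftarrow u_{h-1},
$$
whose second part runs along the sequence. We have $v_i\prec u_{h-1}$. The only collider is $u_h$, which precedes $u_{h-1}$, and all other interior vertices follow $u_{h-1}$. By Lemma 2, $v_i$ and $u_{h-1}$ are adjacent in $H$.

Descending from $h=g$, we find that either some pair $\{v_i,u_h\}$ is a redundant edge, or $v_i\sim u_0=v_l$. The second alternative makes $v_i$ a parent of $v_l$ in $D$, so it holds for at most $d$ indices $i$. The other indices give distinct redundant edges, because no $u_h$ lies to the left of $v_l$. ∎

*Proof of (a).* Let $Z=(v_1,\dots,v_m)$ be any cycle. We construct a set $W$ of at most $N(d,r)$ of its arrows that lies in no correct DAG with at most $r$ redundant edges.

Split $(v_1,\dots,v_m)$ greedily into straight intervals $I_1,\dots,I_t$, each as long as possible. For $a<t$, let $J_a$ be $I_a$ together with the next vertex. Then $J_a$ is not straight. By Lemmas 1 and 2, it has a set $W_a$ of at most two arrows such that any correct DAG containing $W_a$ has a redundant edge inside $J_a$. Different sets $J_a$ share at most one vertex, so these edges are distinct.

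If $t\ge r+2$, take $W=W_1\cup\dots\cup W_{r+1}$. Its size is at most $2(r+1)\le N(d,r)$.

If $t\le r+1$, put $l=r+d+4-t$. Let $W$ consist of all the $W_a$, together with every arrow of $Z$ whose head is among the first $l$ vertices of some $I_a$. Then
$$
|W|\le t(l+2)\le N(d,r).
$$
Let $H$ be a correct DAG containing $W$, and let $v$ be the first vertex of $Z$ in a topological order of $H$. The arrow of $Z$ entering $v$ is absent from $H$. So $v$ lies beyond position $l$ in its interval $I_a$. By Lemma 3, $H$ has at least $l-1-d$ redundant edges inside $I_a$. The sets $J_{a'}$ with $a'\ne a$ each meet $I_a$ in at most one vertex, and they supply at least $t-2$ more. The total is at least $(l-1-d)+(t-2)=r+1$, as required.

The set $W$ is nonempty, because $G$ is itself correct. If $Z$ were contained in $\mathcal E_c$, we would have
$$
\alpha\le\sum_{(i,j)\in W}(1-s_{ij})<N(d,r)(1-c)\le\alpha,
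$$
a contradiction. ∎

*Proof of (b).* We give two constructions. In each, $p$ vertices are arranged on a cycle $Z$ and split into consecutive blocks, and $G$ has no edge between blocks. There is one candidate of weight $1/p$ for each starting vertex $v$. Its topological order runs around $Z$ from $v$, and it contains every arrow of $Z$ except the one entering $v$. Each arrow of $Z$ then has importance $1-1/p$.

First, take $r$ blocks of size $d+1$, with $G$ complete on each block. Each candidate also joins all pairs within each block, following its own order. The parents of a vertex include all its predecessors in its block, so the candidate is correct by (F3). Its only redundant edges are the links between blocks, of which there are at most $r$. Here $p=r(d+1)$.

Second, take $t=\lfloor r/2\rfloor+1$ blocks of size $l=\lceil r/2\rceil+1$. On each block, $G$ is the directed path along $Z$. The candidate that starts at the $j$th vertex $v$ of a block also has edges from $v$ to the first $j-1$ vertices of that block. The parents of each vertex then include its nearest predecessor on either side within its block, whenever one exists. They d-separate it in $G$ from its other predecessors, so the candidate is correct by (F3). It has at most $t+(l-2)=r$ redundant edges. Here $p=tl=\lfloor(r+2)^2/4\rfloor$.

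The larger of the two constructions has $p=M(d,r)$. ∎

## References

Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. *UAI*.

Dor, D. and Tarsi, M. (1992). A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, UCLA.

Fang, Z., Zhao, R., Liu, Y. and He, Y. (2022). On the representation of causal background knowledge and its applications in causal inference. arXiv:2207.05067.

Ferejohn, J. A. and Grether, D. M. (1974). On a class of rational social decision procedures. *Journal of Economic Theory*, 8.

Friedman, N., Goldszmidt, M. and Wyner, A. (1999). Data analysis with Bayesian networks: a bootstrap approach. *UAI*.

Greenberg, J. (1979). Consistent majority rules over compact sets of alternatives. *Econometrica*, 47.

Hsu, K. and Huang, J. (2020). Obstructions for acyclic local tournament orientation completions. arXiv:2008.07104.

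Liu, H., Li, W. and Zhang, X. (2026). Estimation of directed acyclic graphs by frequentist model averaging. arXiv:2605.25496.

Meek, C. (1995). Causal inference and causal explanation with background knowledge. *UAI*.

Nakamura, K. (1979). The vetoers in a simple game with ordinal preferences. *International Journal of Game Theory*, 8.

Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Peña, J. M. (2011). Finding consensus Bayesian network structures. *Journal of Artificial Intelligence Research*, 42.

Peng, B., Wu, K., Chen, S., Wang, Z., Qiao, Y. and Lu, C. (2026). CauTion: knowing when to trust LLMs for ensemble causal discovery. arXiv:2606.03602.

Rose, D. J., Tarjan, R. E. and Lueker, G. S. (1976). Algorithmic aspects of vertex elimination on graphs. *SIAM Journal on Computing*, 5.

Safaeian, R., Salehkaleybar, S. and Tabandeh, M. (2022). Fast causal orientation learning in directed acyclic graphs. arXiv:2205.13919.

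Sen, A. K. (1966). A possibility theorem on majority decisions. *Econometrica*, 34.

Shao, J. (1993). Linear model selection by cross-validation. *Journal of the American Statistical Association*, 88.

Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. *UAI*.

Wang, R. and Peng, J. (2014). Learning directed acyclic graphs via bootstrap aggregating. arXiv:1406.2098.

Wu, Y., Wang, Y., Li, C. and Ye, C. (2026). Stable causal discovery via directed acyclic graph aggregation. arXiv:2605.18633.
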